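# A Newton-type method of cost poly(n, d) log log(1/ε) for monotone polynomial equations and for generalized equations with a convex polynomial potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized equation
$$0\in F(x)+T(x)$$
in $\mathbb R^n$, where $T$ is maximal monotone and $F$ is a monotone polynomial map of degree at most $d$, known only through its values. We assume that either $F$ is a gradient or $T=0$. Given a ball containing a solution and a bound for $F'$ on that ball, a deterministic Newton-type method reaches relative residual $\varepsilon$ with $(n+d)^{O(1)}\log\log(1/\varepsilon)$ real arithmetic operations, evaluations of $F$ and solutions of linearized inclusions. The degree is not fixed, the solution may be singular or nonisolated, and the bound contains no condition number. As applications, we bound the cost of entering the convergence ball of the generalized Newton method, reduce exact questions about monotone polynomial equations with integer coefficients to PosSLP, and obtain a convergence ball at singular solutions of the corresponding analytic problems under a Hölder error bound.

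*2020 Mathematics Subject Classification.* 65H10, 47H05, 49J40, 65Y20.

*Key words and phrases.* Newton's method, generalized equation, monotone polynomial map, convergence ball, arithmetic complexity.

## 1. Introduction

Close to a regular solution, each step of Newton's method doubles the number of correct digits, so accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ steps. Kantorovich's theorem and Smale's point estimate theory [19] say how close one has to be. To obtain a complexity bound from such a result, one must also reach the ball on which it applies. That ball can be arbitrarily small, and at a singular solution the theory provides none.

We consider this question for the generalized equation
$$\text{find } x^*\in\mathbb R^n\quad\text{such that}\quad 0\in F(x^*)+T(x^*),\tag{1.1}$$
where $T$ is maximal monotone. The generalized Newton method determines $x_{j+1}$ from the linearized inclusion
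$$0\in F(x_j)+F'(x_j)(x_{j+1}-x_j)+T(x_{j+1}).\tag{1.2}$$
Uko [21] analysed this method under a Lipschitz condition. Wang [22] estimated its convergence ball under an $L$-average Lipschitz condition and in Smale's analytic setting, and Silva [17] treated majorant conditions. The convergence balls in [17, 22] require the symmetric part of $F'(x^*)$ to be positive definite, and they shrink with its least eigenvalue.

For polynomial equations, Renegar [13, 14] showed that $\log\log(1/\varepsilon)$ is attainable globally and without regularity, but his cost is exponential in the number of variables. Deflation [6, 9, 10] restores quadratic convergence near an isolated multiple zero. It is a local technique, and the cost bound in [9] depends on the multiplicity, which is already $3^n$ for the monotone map $(x_1^3,\dots,x_n^3)$. Slot, Steurer and Wiedmer [18] minimize convex polynomials of arbitrary degree over polyhedra in time polynomial in the input length and $\log(1/\varepsilon)$. They list the complexity of the exact decision problem as unknown.

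Our aim is to obtain the doubly logarithmic rate globally, at a cost polynomial in both the dimension and the degree. Let $F$ be a monotone polynomial map of degree at most $d$, where $d\ge1$, and assume one of the following:

**(I)** $F$ is the gradient of a convex polynomial, and $T$ is any maximal monotone operator;

**(II)** $F$ is any monotone polynomial map, and $T=0$.

Suppose that a solution lies within distance $R$ of $x_0$, and that $\|F'\|\le L$ on this ball. We show in Theorem 4.4 that a point with residual at most $\varepsilon LR$ can be computed with
$$(n+d)^{O(1)}\log\log(1/\varepsilon)$$
real arithmetic operations, evaluations of $F$ and linearized inclusions. In case (II) the inclusions are linear systems, and the dependence on $\varepsilon$ is optimal.

A map of degree $d$ has $n\binom{n+d}{d}$ coefficients, so in general the method cannot afford to learn $F$. The symmetric part of $F'$ may be singular everywhere, as it is for the strictly monotone map $(x_1-x_2^2,\ x_2^3/3)$. We know of no earlier bound for either class that is polynomial in $n$, $d$ and $\log\log(1/\varepsilon)$ together. We do not treat a nongradient $F$ combined with a general $T$, and the exponent in our bound is too large for practical use.

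The proof studies the sets $\{x:\langle F(x)-F(x^*),x-x^*\rangle\le r\}$ as $r$ decreases. Away from polynomially many exceptional scales, they shrink along a group of weighted dilations. We locate the centre of these dilations by applying Newton's method to a regular system in $O(n^2)$ unknowns, and so pass many scales at once.

Several ideas come from elsewhere. For convex functions of finite type, related quasi-metrics and weighted homogeneous principal parts appear in [5, 16]. Our count of exceptional scales uses the convexity principle of Kempf and Ness [8]. Obtaining a separating hyperplane from a regularized Newton step is an idea of Solodov and Svaiter [20]. The rule of squaring the attempted gain after a success, and taking its square root after a failure, comes from univariate root refinement [1, 15].

Section 2 contains the basic estimates, and Section 3 establishes the self-similarity. Section 4 presents the method and proves its global convergence. Section 5 gives the applications.

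## 2. Notions and preliminaries

We use Euclidean norms and the induced matrix norms. The open ball is $\mathbf B(x,r)$, and $\widehat W=\frac12(W+W^T)$. Unless stated otherwise, $F$ is a monotone polynomial map of degree at most $d$.

Each of the following has unit *cost*:

- an arithmetic operation or a comparison of real numbers;
- an evaluation of $F$;
- the solution of an inclusion $0\in a+Wy+T(y)$ with $\widehat W$ positive definite.

Such an inclusion has exactly one solution [21, Lemma 2.2]. Our algorithms use no constants other than $0$ and $1$. The matrix $F'(x)$ is obtained from $n(d+1)$ evaluations by interpolation.

We write "poly" for a quantity bounded by $(n+d)^{O(1)}$. The estimates involve a parameter $\kappa\ge2$, called the *level*, and
$$a\lesssim b\quad\text{means}\quad a\le\kappa^{\rm poly}\,b .$$
We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $\mathcal O(b)$ for an object of norm $\lesssim b$. The exponent in a conclusion may depend on the exponents in the hypotheses. It never depends on $F$, $T$, $\kappa$ or the scale $r$ introduced below, so it can be built into an algorithm. Note that $2^{\rm poly}\lesssim1$, and that a product of poly factors $\lesssim1$ is $\lesssim1$.

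For a polynomial $p$, let $\|p\|$ be the largest modulus of a coefficient. Suppose that its degree and number of variables are poly. By interpolation, $\|p\|\asymp\sup|p|$ on any real or complex ball with centre $\mathcal O(1)$ and radius $\asymp1$. In particular, for $p(t)=\sum p_jt^j$ and every $\tau>0$,
$$|p_j|\,\tau^j\lesssim\max_{0\le t\le\tau}|p(t)|.\tag{2.1}$$

Put
$$D(x,y)=D_F(x,y)=\langle F(x)-F(y),x-y\rangle\ge0 .$$
The polynomial $t\mapsto\langle F(x+th)-F(x),h\rangle$ is nondecreasing and vanishes at $0$. Hence
$$t\,D(x,x+h)\le D(x,x+th)\lesssim t^{d+1}D(x,x+h)\qquad(t\ge1).\tag{2.2}$$

**Lemma 2.1.** *Let $G$ be a monotone polynomial map of degree at most $d$ on $\mathbb R^n$ or $\mathbb R^2$. Suppose that $G(0)=0$ and that $G'(0)$ is symmetric. Then $\|G\|\lesssim\max_i\langle G(e_i),e_i\rangle$.*

*Proof.* We may assume that $\|G\|=1$. Suppose that $G_i(e_i)\le\tau^{-d-1}$ for all $i$, where $\tau\ge1$. It suffices to show that $\tau\lesssim1$.

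By monotonicity, $0\le G_i(te_i)\le\tau^{-d-1}$ on $[0,1]$. Thus $tG_i(te_i)\lesssim1$ for $|t|\le\tau$. Monotonicity at the points $te_i$ and $z$ gives
$$\langle G(te_i),z\rangle+tG_i(z)\le tG_i(te_i)+\langle G(z),z\rangle\lesssim1\qquad(|t|\le\tau,\ \|z\|\le1).\tag{2.3}$$
Maximizing over $z$ yields $\|G(te_i)\|\lesssim\tau$. By (2.1), the coefficient of $t^j$ in $G(te_i)$ is $\mathcal O(\tau^{1-j})$. Therefore $G(te_i)=tG'(0)e_i+\mathcal O(1)$ at $t=\pm\sqrt\tau$.

Insert these two values of $t$ in (2.3). Since $G'(0)$ is symmetric, we obtain $G'(0)z+G(z)=\mathcal O(\tau^{-1/2})$ on the unit ball. The coefficients of the left side are those of $G$, with the linear ones doubled. Hence $1\lesssim\tau^{-1/2}$. □

Let $S_x$ be the skew part of $F'(x)$, and put $G_x(h)=F(x+h)-F(x)-S_xh$. Apply Lemma 2.1 to $\xi\mapsto U^TG_x(U\xi)$, where $U$ has columns $u,v$. This gives
$$|\langle G_x(u),v\rangle|\lesssim D(x,x+u)+D(x,x+v).\tag{2.4}$$
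Since $D(x+u,x+v)=\langle G_x(u)-G_x(v),u-v\rangle$, it follows that
$$D(y,z)\lesssim D(x,y)+D(x,z).\tag{2.5}$$

Until Theorem 4.4, we assume that $F$ is strongly monotone. Then (1.1) has a unique solution $x^*$. The modulus of strong monotonicity does not enter the estimates.

A *frame* $g=(y,N)$ is an invertible affine map $z\mapsto y+Nz$. We identify it with the matrix $\begin{pmatrix}1&0\\y&N\end{pmatrix}$, whose rows and columns are numbered $0,\dots,n$. A frame and a scale $r>0$ define the *rescaled problem*
$$0\in H(z)+\widetilde T(z),\qquad H(z)=r^{-1}N^TF(gz),\quad\widetilde T(z)=r^{-1}N^TT(gz).$$
Its solution is $z^*=g^{-1}x^*$, and $D_H(z,z')=D(gz,gz')/r$. Rescaling preserves monotonicity, the cases (I) and (II), and the class of admissible linearized inclusions.

**Definition 2.2.** The frame $g$ is *good at scale $r$* if $\|z^*\|\lesssim1$ and $D_H(0,h)\asymp1$ for all unit vectors $h$.

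**Lemma 2.3.** *Let $g$ be good at scale $r$. Then the following assertions hold.*

(i) *$H(z)=H(0)+Sz+G(z)$, where $S$ is the skew part of $H'(0)$ and $\|G\|\lesssim1$.*

(ii) *If $\|z\|\lesssim1$, then for all $h$,*
$$\min\{\|h\|,\|h\|^{d+1}\}\lesssim D_H(z,z+h)\lesssim\max\{\|h\|,\|h\|^{d+1}\}.$$

(iii) *A frame $g\zeta$ is good at scale $r$ if and only if $\|\zeta^{\pm1}\|\lesssim1$.*

*Proof.* Assertion (i) is Lemma 2.1.

By (2.2), it suffices to prove (ii) for $\|h\|=1$. The upper bound follows from (i). For $t\ge\|z\|+1$, (2.2) and (2.5) give
$$t-\|z\|\lesssim D_H(0,z+th)\lesssim1+D_H(z,z+th).$$
Thus $D_H(z,z+th)\ge1$ for some $t\lesssim1$, and (2.2) gives the lower bound.

Sufficiency in (iii) follows from (ii). Conversely, if both frames are good, apply (ii) to each of them with base point $x^*$. This bounds the linear part of $\zeta$ and its inverse. The translation part is then bounded because $x^*$ has coordinates $\mathcal O(1)$ in both frames. □

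**Lemma 2.4.** *Let $D(x,x^*)\le r$. Suppose that a matrix $\bar N$ and a positive integer $b$ are given with*
$$\kappa^{-b}r\le D(x,x+\bar Nz)\le\kappa^br\qquad\text{whenever }\|z\|_\infty=1 .$$
*Then a frame $(x,N)$ that is good at scale $r$ can be computed at cost ${\rm poly}\cdot b$. The exponents in its goodness do not depend on $b$.*

*Proof.* We construct the columns $u_1,\dots,u_n$ of $N$ in order. Choose $z$ with $\|z\|_\infty=1$ and $\langle G_x(u_j),\bar Nz\rangle=0$ for $j<i$. Put $u_i=\kappa^l\bar Nz$, where $l$ is the largest integer in $[-b,b]$ for which $D(x,x+u_i)\le r$. By (2.2), this integer exists and $D(x,x+u_i)\asymp r$.

Let $W$ have rows $G_x(u_j)^T/r$. The matrix $WN$ is triangular, its diagonal entries are $\asymp1$, and all its entries are $\mathcal O(1)$ by (2.4). Hence $\|(WN)^{-1}\|\lesssim1$.

If $D(x,x+Nz)\le r$, then (2.4) gives $WNz=\mathcal O(1)$, so $\|z\|\lesssim1$. This bounds $z^*$. Together with (2.2), it also gives $D_H(0,h)\gtrsim1$ on the unit sphere. The reverse bound follows from Lemma 2.1. □

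Let $Q$ be symmetric with $Q+\widehat{H'(z)}\succeq\lambda I$, where $\lambda>0$. The *regularized Newton step* $z^+$ is defined by
$$0\in H(z)+(Q+H'(z))(z^+-z)+\widetilde T(z^+).\tag{2.6}$$
As in [22, (3.10)], monotonicity of $\widetilde T$ at $z^+$ and $z^*$ gives
$$\lambda\|z^+-z^*\|\le\|Q(z-z^*)\|+\|H(z^*)-H(z)-H'(z)(z^*-z)\|.\tag{2.7}$$
In a good frame, and for $\|z\|\lesssim1$, the last term is $\mathcal O(\|z-z^*\|^2)$ by Lemma 2.3(i).

**Lemma 2.5.** *Let $g$ be good at scale $r$. There are a number $\eta\gtrsim1$ and a test of cost poly, applicable to any $z\in\mathbb R^n$, with the following properties.*

(i) *Every $z$ with $\|z-z^*\|\le\eta/3$ is accepted.*

(ii) *If $z$ is accepted, the test returns a point $x^+$ with $D(x^+,x^*)\le r/\kappa$.*

(iii) *If $\kappa=2$, an accepted point can be found at cost poly.*

*Proof.* Fix a power $K$ of $\kappa$ with $1+\|z^*\|\le K\lesssim1$. For $\|z\|\le2K$, compute $z^+$ from (2.6) with $Q=\Lambda I$, and put
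$$u=z-z^+,\qquad e=H(z^+)-H(z)+H'(z)u,\qquad v=\Lambda u+e .$$
Then $v\in H(z^+)+\widetilde T(z^+)$. If $\Lambda\lesssim1$ is a sufficiently large power of $\kappa$, then (2.7) and Lemma 2.3(i) give
$$\|z^+-z^*\|\le2\|z-z^*\|,\qquad\|e\|\le\Lambda\|u\|/2 .$$
Put $\eta=1/(9K\Lambda\kappa)$. Accept $z$ if $\|z\|\le2K$ and $\|u\|\le\eta$, and in that case return $x^+=gz^+$.

Assertion (i) holds because $\|u\|\le3\|z-z^*\|$. Assertion (ii) follows from
$$0\le D_H(z^+,z^*)\le\langle v,z^+-z^*\rangle\le9K\Lambda\|u\| .$$

If $\|z\|\le2K$ and $z$ is rejected, then $v\ne0$ and
$$\langle v,z-z^*\rangle\ge\langle v,u\rangle\ge\Lambda\|u\|^2/2\ge\eta\|v\|/3 .$$
Let $\kappa=2$. Using comparisons, round $v/\|v\|_\infty$ to poly binary digits, finely enough that it still separates $z$ from $\overline{\mathbf B(z^*,\eta/6)}$. If $\|z\|>2K$, the vector $z$ itself does so.

Now run the central-cut ellipsoid method [7, Theorem 3.2.1] from $\overline{\mathbf B(0,K)}$. If every query were rejected, it would produce, at cost poly, an ellipsoid that contains $\mathbf B(z^*,\eta/6)$ and has smaller volume than this ball. Hence some query is accepted. □

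## 3. Self-similarity around the solution

From now on, (I) or (II) holds. If both hold, we fix one of them. For $g=(y,N)$ and a scalar $\rho$, put
$$J=\rho I+N^TF'(y)N,\qquad f=N^TF(y),\qquad\omega=f^T\operatorname{adj}(J)f,$$
and define
$$\Psi(g,\rho)=\Big(\rho+\sum_{i=1}^nD(y,y+Ne_i)\Big)^{3n+1}\cdot\begin{cases}\rho^{n+1}&\text{in case (I)},\\ \rho\det J+\omega&\text{in case (II)}.\end{cases}$$
This polynomial has degree at most $\delta:=(4n+2)(d+1)$, and degree $4n+2$ in $\rho$. It can be evaluated at cost poly. For $\rho>0$ we have $\det J>0$ and
$$\omega=\det J\cdot\langle\widehat Ju,u\rangle\ge0,\qquad u=J^{-1}f,\tag{3.1}$$
so $\Psi>0$.

Rescaling gives $\Psi_F(g\zeta,r\rho)=r^{4n+2}\Psi_H(\zeta,\rho)$. We shall work with the normalized polynomial
$$\psi_{g,r}(\zeta,\rho)=\frac{\Psi(g\zeta,r\rho)}{\Psi(g,r)}=\frac{\Psi_H(\zeta,\rho)}{\Psi_H(I,1)} .$$

**Lemma 3.1.** *Let $g=(x^*,M)$ be good at scale $r$, and let $\psi=\psi_{g,r}$. Then the following assertions hold.*

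(i) $\|\psi\|\lesssim1$.

(ii) *For every invertible $N$, $\ \psi((0,N),1)\gtrsim(\det N)^2\max\{1,\|N\|\}^{n+1}$.*

(iii) *Let $Y=\begin{pmatrix}0&0\\c&X\end{pmatrix}$ be nilpotent with $\|Y\|\asymp1$, and put $\chi(t)=\psi(e^{tY},1)-1$. Then $\|\chi\|+\|H'(0)c\|\gtrsim1$ in case (I), and $\|\chi\|\gtrsim1$ in case (II).*

*Proof.* We work with the rescaled problem, so $z^*=0$.

(i) The first factor of $\Psi_H$ has norm $\lesssim1$ by Lemma 2.3(i), and it is at least $1$ when $\rho=1$. This settles case (I).

In case (II) we have $H(0)=0$, so $\Psi_H(I,1)\asymp a:=\det(I+H'(0))$. Let $\mathcal U$ be the set of real $(y,N,\rho)$ for which $\|y\|$, $\|N-I\|$ and $|\rho-1|$ are at most $1/2$. On $\mathcal U$, write
$$J=N^T(Q+H'(y))N,\qquad Q=\rho(NN^T)^{-1}.$$
The matrices $Q+H'(y)$ and $I+H'(0)$ differ by $\mathcal O(1)$, and both have inverses $\mathcal O(1)$ by monotonicity. Hence $\det J\asymp a$.

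Put $w=Nu=(Q+H'(y))^{-1}H(y)$. Since $H(y)=(Q+H'(y))y+\mathcal O(1)$, we have $\|w\|\lesssim1$. Also $\widehat J=\mathcal O(1)$. Thus (3.1) gives $\psi\lesssim1$ on $\mathcal U$, which proves (i).

For later use, write the equation for $w$ as $S(y-w)+G(y)=(Q+G'(y))w$. Its inner product with $y-w$ gives $D_H(0,y)\lesssim\|w\|$. By Lemma 2.3(ii) and (3.1),
$$\omega\gtrsim a\,\|y\|^{2d+2}\quad\text{on }\mathcal U.\tag{3.2}$$

(ii) By Lemma 2.3(ii), the first factor of $\Psi_H((0,N),1)$ is $\gtrsim\max\{1,\|N\|\}^{3n+1}$. This suffices in case (I).

In case (II), let $\lambda=\max\{1,\|N\|\}^{-2}$. The function $\det(Q+H'(0))$ is nondecreasing in the positive definite matrix $Q$, because $(Q+H'(0))^{-1}$ has positive definite symmetric part. Moreover, the eigenvalues of $H'(0)$ have nonnegative real parts. Therefore
$$\det J\ge(\det N)^2\det(\lambda I+H'(0))\ge(\det N)^2\lambda^na ,$$
and (ii) follows.

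(iii) The polynomial $\chi$ has degree at most $n\delta$. Suppose first that $c=0$. Then $\det e^{tX}=1$, and $\max_{[0,\tau]}\|e^{tX}\|\gtrsim\tau$ by (2.1). By (ii), $\chi(t)\ge1$ for some $0\le t\lesssim1$. Hence $\|\chi\|\gtrsim1$.

By (i), the coefficients of $\chi$ are polynomials in $Y$ of norm $\lesssim1$. The same conclusion therefore holds when $\|c\|\le c_0$, for a suitable $c_0\gtrsim1$.

It remains to treat $\|c\|\gtrsim1$. Write $e^{tY}=(y_t,N_t)$. As $y_t=tc+\mathcal O(t^2)$ for $|t|\le 1$, there is $t_0\asymp1$ such that $(y_t,N_t,1)\in\mathcal U$ on $[0,t_0]$ and $\|y_{t_0}\|\gtrsim1$.

In case (II), the polynomial $t\mapsto\omega(e^{tY},1)/a$ vanishes at $0$, and it is $\gtrsim1$ at $t_0$ by (3.2). By (2.1), its maximum on $[0,\tau]$ is $\gtrsim\tau$ for $\tau\ge1$. Since $\psi\gtrsim\omega/a$ at $\rho=1$, we again find $0\le t\lesssim1$ with $\chi(t)\ge1$.

In case (I), $G=H-H(0)$ is the gradient of a convex polynomial $\varphi\ge0$ with $\varphi(0)=0$. Suppose that $\|\chi\|\le\tau^{-n\delta}$ and $\|H'(0)c\|\le1/\tau$, where $\tau\ge1$. We show that $\tau\lesssim1$.

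We have $\psi(e^{tY},1)\lesssim1$ on $[0,\tau]$. By the definition of $\Psi$ and Lemma 2.1,
$$N_t^T\big(G(y_t+N_tz)-G(y_t)\big)=\mathcal O(1)\qquad(0\le t\le\tau,\ \|z\|\le1).$$
Applying (2.1) to the coefficient of $t$, we get
$$X^TG(z)+G'(z)(c+Xz)=G'(0)c+\mathcal O(1/\tau)=\mathcal O(1/\tau).$$
The left side is the gradient of $\langle G(z),c+Xz\rangle$. This function vanishes at $0$, so it is $\mathcal O(1/\tau)$ on the unit ball. Its value at $y_t$ is $\frac d{dt}\varphi(y_t)$, and hence $\varphi(y_{t_0})\lesssim1/\tau$. Convexity gives $\varphi(y_{t_0})\ge D_H(0,y_{t_0}/2)\gtrsim1$. Thus $\tau\lesssim1$. □

Let $\mathcal N(M,r)$ be the maximum of $|\Psi((x^*+My,MN),r\rho)|$ over complex $y,N,\rho$ with $\|y\|\le1$, $|\rho|\le1$ and all $\|Ne_i\|\le1$. Define
$$\mathcal J(M,s)=\log_2\mathcal N(M,2^{-s})-3\log_2|\det M|,\qquad\Phi(s)=\inf_{M\in GL_n(\mathbb R)}\mathcal J(M,s).$$
These functions do not depend on $\kappa$, and they are used only in the analysis.

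**Lemma 3.2.** *The function $\Phi$ is finite and convex, with slopes in $[-(4n+2),0]$. If $\mathcal J(M,s)\le\Phi(s)+2\log_2\kappa$, then $(x^*,M)$ is good at scale $2^{-s}$.*

*Proof.* Let $r=2^{-s}$. Lemma 2.4, with $\bar N=I$ and $b$ large, provides a frame $(x^*,M_0)$ that is good at scale $r$. By Lemma 3.1(i) and (ii),
$$2^{\mathcal J(M_0N,s)-\mathcal J(M_0,s)}\gtrsim\frac{\max\{1,\|N\|\}^{n+1}}{|\det N|}\ge\max\{\|N\|,\|N^{-1}\|\}.$$
This proves finiteness. By Lemma 2.3(iii), it also proves the last assertion.

The function $\mathcal J(M,s)$ is unchanged when $M$ is multiplied on the right by an orthogonal matrix. By the singular value decomposition, any two matrices can therefore be replaced by the endpoints of a path
$$t\mapsto M\operatorname{diag}(\kappa^{tw_i}),\qquad w_i\in\mathbb R.\tag{3.3}$$
Let $s$ be affine in $t$. The imaginary part of a complex $t$ acts by rotations that preserve the set over which $\mathcal N$ is maximized. Hadamard's three lines theorem shows that $\log\mathcal N$ is convex along the path. Since $\log|\det|$ is affine along it, $\mathcal J$ is convex along it too. Hence $\Phi$ is convex.

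Finally, $\mathcal N(M,r)\le\mathcal N(M,tr)\le t^{4n+2}\mathcal N(M,r)$ for $t\ge1$, by the maximum principle in $\rho$. This bounds the slopes. □

Given integers $m_1,\dots,m_n$, consider a monomial of degree $\alpha_i$ in the entries of row $i$ of $\zeta$, and of degree $\beta$ in $\rho$. Its *weight* is $\sum_i\alpha_i/m_i+\beta$.

**Theorem 3.3.** *For each positive integer $B$ there is a set $\Sigma\subset\mathbb R$ of at most $(4n+2)B$ points, independent of $\kappa$, with the following property. Let $r=2^{-s}$, where $\operatorname{dist}(s,\Sigma)>B\log_2\kappa$. Then there are a matrix $M$, integers $m_i\in[2,d+1]$ and a real number $\nu$ such that:*

(i) *for $|t|\le B$, the frame $(x^*,M\operatorname{diag}(\kappa^{t/m_i}))$ is good at scale $\kappa^tr$;*

(ii) *each monomial of weight $w$ has coefficient $\mathcal O(\kappa^{-B|w-\nu|})$ in $\psi_{(x^*,M),r}$.*

*The implied exponents do not depend on $B$.*

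*Proof.* Let $\Sigma$ be the set of jumps of the nondecreasing function $\lfloor B\Phi'_+\rfloor$. Put $s_t=s-t\log_2\kappa$. For $|t|\le B$ the slope of $\Phi$ at $s_t$ varies by less than $1/B$. Hence $\Phi(s_t)$ lies within $\log_2\kappa$ of its chord over $[-B,B]$.

Choose matrices that attain $\Phi(s_{\pm B})$ to within $\log_2\kappa$. After orthogonal changes, join them by a path $M_t=M\operatorname{diag}(\kappa^{tw_i})$, $|t|\le B$, as in (3.3). By convexity there is an affine function $\ell$, namely the chord plus $\log_2\kappa$, such that
$$\Phi(s_t)\le\mathcal J(M_t,s_t)\le\ell(t)\le\Phi(s_t)+2\log_2\kappa .\tag{3.4}$$
By Lemma 3.2, $(x^*,M_t)$ is good at scale $\kappa^tr$.

Fix $i$ and write $D(x^*,x^*+\tau Me_i)=r\sum_{m=2}^{d+1}a_m\tau^m$. Goodness at $t=0$ gives an index $m_i$ with $|a_{m_i}|\gtrsim1$. Goodness at $t=\pm B$ and (2.1) give $|a_{m_i}|\kappa^{\pm B(m_iw_i-1)}\lesssim1$. Therefore
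$$\kappa^{B|w_i-1/m_i|}\lesssim1 .\tag{3.5}$$
Assertion (i) now follows from Lemma 2.3(iii).

By (3.4) and Lemma 3.1(i), there is $\nu$ such that
$$\mathcal N(M_t,\kappa^tr)\le\kappa^{\nu t+2}\mathcal N(M,r)\lesssim\kappa^{\nu t}\,\Psi((x^*,M),r).$$
Passing from $(M,r)$ to $(M_t,\kappa^tr)$ multiplies the coefficient of a monomial in $\Psi((x^*,M)\zeta,r\rho)$ by $\kappa^{tw'}$, where $w'=\sum\alpha_iw_i+\beta$. Taking $t=\pm B$ shows that the normalized coefficient is $\mathcal O(\kappa^{-B|w'-\nu|})$. By (3.5), we may replace $w'$ by $w$. □

## 4. Global convergence

Fix an integer $A_0\ge8\delta$ that is a sufficiently large power of $n+d$, and put
$$A=(d+1)^2A_0,\qquad B=A^2,\qquad\theta=\kappa^{-A_0}.$$
Let $\Sigma$ be the set given by Theorem 3.3 for this $B$. No exponent implied by $\lesssim$ in this section depends on $A_0$. We choose $A_0$ after all of them, so that a term $\mathcal O(\theta)$ is negligible beside a term $\gtrsim1$.

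Any two of the numbers $0$ and $\lfloor A/m\rfloor$, $2\le m\le d+1$, differ by at least $A_0$.

The following procedure tries to locate the centre of the dilations in Theorem 3.3. It reports failure if one of its instructions cannot be carried out.

**Algorithm 4.1.** Let $D(x,x^*)\le r$, and let $(x,N_0)$ be a frame produced by Lemma 2.4 at scale $r$.

*Step 1.* Use Lemma 2.4 with $\bar N=N_0$ to compute a frame $(x,N_2)$ that is good at scale $\kappa^{2A}r$. By Gaussian elimination with complete pivoting, write
$$N_0^{-1}N_2=U_1\Delta U_2 .$$
Here $\Delta$ is diagonal, and $U_1,U_2$ are permuted unit triangular matrices with entries of modulus at most $1$. For each $i$, find $m_i\in\{2,\dots,d+1\}$ such that $p_i=\lfloor A/m_i\rfloor$ satisfies $\theta<\kappa^{-2p_i}|\Delta_{ii}|<1/\theta$. Put
$$p_0=0,\qquad g=(x,N_0U_1\operatorname{diag}(\kappa^{p_i})),\qquad r_1=\kappa^Ar,\qquad\psi=\psi_{g,r_1}.$$

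*Step 2.* Give a monomial in $(\zeta,\rho)$ the *grade* $\sum\alpha_ip_i+A\beta$. Find the grade $j_0$ whose component in $\psi$ has the largest modulus at $(I,1)$. Let $\pi$ be the projection onto the grades at most $j_0-4\delta$.

Let $\mathfrak n$ be the space of matrices $Y=(Y_{ij})_{0\le i,j\le n}$ supported on the pairs with $p_i>p_j$. These matrices are nilpotent. For a frame $\zeta$, define
$$E_\zeta(Y)=\pi\big[\psi((I+Y)\,\cdot\,,\,\cdot\,)\big](\zeta,1)\qquad(Y\in\mathfrak n).$$

*Step 3.* In case (I), let $\mathfrak n'=\{Y\in\mathfrak n:Y_{i0}=0\text{ whenever }m_i=2\}$. In case (II), let $\mathfrak n'=\mathfrak n$.

For $l=1,\dots,\dim\mathfrak n'$, choose $Y_l\in\mathfrak n'$, with largest entry of modulus $1$, such that $E'_{\zeta_i}(0)Y_l=0$ for $i<l$. Among the frames $\zeta=e^{tY_l}$, $t=0,1,\dots,n\delta$, let $\zeta_l$ maximize $|E'_\zeta(0)Y_l|$. Put $E=(E_{\zeta_l})_l$.

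*Step 4.* Write $z(Y)=(Y_{i0})_{i=1}^n$. Starting from $Y=0$, repeat the following $A$ times.

(a) Replace $Y$ by $Y-(E'(0)|_{\mathfrak n'})^{-1}E(Y)$.

(b) In case (I) only, take the step (2.6) from $z(Y)$ for the problem rescaled by $(g,r_1)$, with $Q$ the coordinate projection onto $\{i:m_i>2\}$. Replace $Y_{i0}$ by $z_i^+$ for each $i$ with $m_i=2$.

Return the point $gz(Y)$.

The procedure always has cost poly. Indeed, to evaluate the graded components of a polynomial at a point, multiply row $i$ of $\zeta$ by $t^{p_i}$, multiply $\rho$ by $t^A$, and interpolate in $t$. The degree in $t$ is at most $A\delta$. Derivatives with respect to $Y$ are also found by univariate interpolation. No multivariate polynomial is ever expanded.

**Proposition 4.2.** *Let $r=2^{-s}$, and suppose that $\operatorname{dist}(s,\Sigma)>2B\log_2\kappa$. Then Algorithm 4.1 returns a point whose coordinates in the frame $(x,N_0)$ are accepted by the test of Lemma 2.5.*

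*Proof.* Theorem 3.3 applies at the scale $r_1$. Let $M$, $m_i$ and $\nu$ be as in that theorem, and put $g^*=(x^*,M)$ and $\Theta=\operatorname{diag}(\kappa^{A/m_i})$.

*The computed frame.* By Lemma 2.3(iii),
$$N_0=M\Theta^{-1}V_0,\qquad N_2=M\Theta V_2,\qquad\Theta M^{-1}(x-x^*)=\mathcal O(1),$$
where $V_0^{\pm1}$ and $V_2^{\pm1}$ are $\mathcal O(1)$. The same bound holds for $U_1^{\pm1}$ and $U_2^{\pm1}$. With $V=V_0U_1$, we have
$$V\Delta=\Theta^2V_2U_2^{-1}.$$
Comparing singular values, and permuting the columns of $M$ if necessary, gives $|\Delta_{ii}|\asymp\kappa^{2A/m_i}$. Hence Step 1 finds the integers $m_i$ of Theorem 3.3.

The same identity gives $|V_{ij}|\lesssim\min\{1,\kappa^{2(p_i-p_j)}\}$. The frame $C=(g^*)^{-1}g$ has linear part $\Theta^{-1}V\operatorname{diag}(\kappa^{p_i})$ and translation part $M^{-1}(x-x^*)$. Therefore
$$|C_{ij}|\lesssim\kappa^{-|p_i-p_j|}\quad(0\le i,j\le n),\qquad|\det C|\asymp1 .$$

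Let $C_0$ retain only the entries with $p_i=p_j$. Then $C=C_0+\mathcal O(\theta)$ and $\|C_0^{\pm1}\|\lesssim1$. The frame $C_0$ is linear, commutes with the dilations and preserves weights. By Lemmas 2.3(iii) and 3.1(ii), the conclusions of Theorem 3.3 remain true if $g^*$ is replaced by $g^*C_0$. After this replacement,
$$C=I+\mathcal O(\theta).\tag{4.1}$$

Let $\Pi$ be the coordinate projection onto $\mathfrak n$. By (4.1), the linear equation $\Pi(C+CY)=0$ has a solution $Y^*\in\mathfrak n$ with $Y^*=\mathcal O(\theta)$. The frame $C_+=C(I+Y^*)$ has no nonzero entry with $p_i>p_j$. Thus the substitution $\zeta\mapsto C_+\zeta$ does not lower grades. Also $C_+$ fixes the origin, so
$$gz(Y^*)=x^*.\tag{4.2}$$

*The equations.* Put $\psi^*=\psi_{g^*,r_1}$. The grade of a monomial differs from $A$ times its weight by at most $\delta$. Let $\psi^0$ be the part of $\psi^*$ with grades in the band $(A\nu-2\delta,A\nu+2\delta)$. We have $\psi(\zeta,\rho)=\psi^*(C\zeta,\rho)/\psi^*(C,1)$. Theorem 3.3(ii) and (4.1) therefore give
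$$\psi^*=\psi^0+\mathcal O(\kappa^{-A}),\qquad\psi=\psi^0+\mathcal O(\theta).$$

The graded components of $\psi$ sum to $1$ at $(I,1)$, and at most $4\delta$ grades lie in the band. Hence $j_0$ lies in the band, and all grades of $\psi^0$ lie in $(j_0-4\delta,j_0+4\delta)$. In particular, $\pi$ annihilates $\psi^0(C_+\,\cdot\,,\,\cdot\,)$. For $\|\zeta\|\lesssim1$ it follows that
$$\|E_\zeta\|\lesssim1,\qquad E_\zeta(Y^*)=\mathcal O(\kappa^{-A}).\tag{4.3}$$

For a polynomial $p$, write $(Yp)(\zeta,\rho)=\frac d{dt}p((I+tY)\zeta,\rho)|_{t=0}$. If $Y\in\mathfrak n$, this operation lowers grades by at least $A_0\ge8\delta$. Thus $\pi(Y\psi^0)=Y\psi^0$, and
$$E'_\zeta(0)Y=(Y\psi^*)(\zeta,1)+\mathcal O(\theta\|Y\|)\qquad(\|\zeta\|\lesssim1).\tag{4.4}$$

*The quadratic directions in case (I).* Let $H_*$ be the map rescaled by $(g^*,r_1)$. Its derivative is symmetric. Theorem 3.3(i) and Lemma 2.3(i) show that, for $|t|\le B$,
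$$|H_*'(z)_{ij}|\lesssim\kappa^{t(1-1/m_i-1/m_j)}\qquad\text{if }|z_l|\lesssim\kappa^{t/m_l}\text{ for all }l.\tag{4.5}$$
Taking $t=-B$ and $z=0$ gives
$$H_*'(0)Q=\mathcal O(\kappa^{-B/6})=\mathcal O(\theta).\tag{4.6}$$

Now let $m_i=2$ and $\|z\|\le1$, and expand $H_*'(z+\tau e_i)=\sum_lW_l\tau^l$. By (4.5) with $t=B$, this matrix is $\mathcal O(\kappa^{B(1-2/(d+1))})$ for $|\tau|\le\kappa^{B/2}$. By (2.1),
$$\|W_l\|\lesssim\kappa^{B(1-2/(d+1)-l/2)}\le\kappa^{-lB/(d+1)}\qquad(l\ge2).$$
Also $W_0=\mathcal O(1)$. At both points $\tau=\pm\kappa^{B/(d+1)}$, the positive semidefinite matrix $H_*'(z+\tau e_i)$ thus equals $\tau W_1+\mathcal O(1)$. Hence $W_1=\mathcal O(\theta)$, that is,
$$\|\partial_iH_*'\|\lesssim\theta\qquad(m_i=2).\tag{4.7}$$

We draw two consequences. First, $D_{H_*}(y,y+h)=\int_0^1\langle H_*'(y+th)h,h\rangle\,dt$, so (4.7) gives $\partial\psi^*/\partial y_i=\mathcal O(\theta)$ when $m_i=2$. Let $\mathfrak n''$ be the coordinate complement of $\mathfrak n'$ in $\mathfrak n$. By (4.4),
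$$E'_\zeta(0)|_{\mathfrak n''}=\mathcal O(\theta)\qquad(\|\zeta\|\lesssim1).\tag{4.8}$$
This also holds in case (II), where $\mathfrak n''=0$.

Second, for a unit vector $h\in\ker Q$, (4.7) gives $\langle H_*'(0)h,h\rangle=D_{H_*}(0,h)+\mathcal O(\theta)\gtrsim1$. Let $H$ be the map rescaled by $(g,r_1)$. Using (4.6) and (4.1), we obtain
$$Q+H'(z)\succeq\lambda I\quad\text{with }\lambda\gtrsim1,\qquad\text{whenever }z=\mathcal O(\theta).\tag{4.9}$$

*Regularity of the system.* We return to both cases. Apply Lemma 3.1(iii) to $g^*$ and $Y_l$. In case (I), the translation part $c$ of $Y_l$ satisfies $c=Qc$, so $H_*'(0)c$ is negligible by (4.6). Thus $\|\chi\|\gtrsim1$ in both cases.

Since $\chi(0)=0$, the derivative $\chi'(t)=(Y_l\psi^*)(e^{tY_l},1)$ has modulus $\gtrsim1$ at one of the nodes $0,\dots,n\delta$. By (4.4), $|E'_{\zeta_l}(0)Y_l|\gtrsim1$.

The preceding rows of $E'(0)|_{\mathfrak n'}$ annihilate $Y_l$, so row $l$ is at distance $\gtrsim1$ from their span. All rows are $\mathcal O(1)$. The determinant therefore has modulus $\gtrsim1$, and
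$$\|(E'(0)|_{\mathfrak n'})^{-1}\|\lesssim1 .\tag{4.10}$$

*The iteration.* Put $e_0=\max\{\|Y^*\|,\theta\}\lesssim\theta$. Suppose that a round of Step 4 starts with $e=\|Y-Y^*\|\le e_0$. Let $Z$ be the $\mathfrak n'$-component of $Y-Y^*$. By (4.3) and (4.8),
$$E(Y)=E'(0)Z+\mathcal O(\theta e+\kappa^{-A}).$$
By (4.10), instruction (a) reduces the $\mathfrak n'$-component of the error to $\mathcal O(\theta e+\kappa^{-A})$.

In case (I), this bound applies in particular to $Q(z(Y)-z(Y^*))$, and it also holds for $\|z(Y)-z(Y^*)\|^2$. By (4.2), $z(Y^*)$ is the solution of the rescaled problem. Hence (2.7) and (4.9) show that instruction (b) gives the same bound for the $\mathfrak n''$-component.

The new error is thus at most $K'(\theta e+\kappa^{-A})$, where $K'\lesssim1$. By the choice of $A_0$, we have $K'\theta\le1/\kappa$ and $K'\kappa^{-A}\le\theta/2$. So the error remains at most $e_0$, and after $A$ rounds it is $\mathcal O(\kappa^{-A})$.

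Passing to the frame $(x,N_0)$ multiplies the error of $z(Y)$ by $U_1\operatorname{diag}(\kappa^{p_i})=\mathcal O(\kappa^{A/2})$. The resulting error is $\mathcal O(\kappa^{-A/2})$, which is at most $\eta/3$. Lemma 2.5(i) completes the proof. □

**Algorithm 4.3.** Maintain a point $x$, a scale $r\ge D(x,x^*)$ and a level $\kappa=2^{2^j}$, $j\ge0$. The lower levels are kept in memory. One *pass* consists of the following steps.

*Step 1.* Compute a frame $(x,N_0)$ that is good at scale $r$ by Lemma 2.4, taking $\bar N$ from the preceding pass.

*Step 2.* If $j=0$, find an accepted point by Lemma 2.5(iii). If $j\ge1$, run Algorithm 4.1 and submit its output to the test of Lemma 2.5.

*Step 3.* If a point is accepted, the pass *succeeds*: replace $(x,r,j)$ by $(x^+,r/\kappa,j+1)$. Otherwise it *fails*: replace $j$ by $j-1$.

We now drop the assumption of strong monotonicity.

**Theorem 4.4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be a monotone polynomial map of degree at most $d$, and let $T$ be maximal monotone. Suppose that $F$ is a gradient or that $T=0$. Let $x_0$ and $R,L>0$ be given such that (1.1) has a solution in $\overline{\mathbf B(x_0,R)}$ and $\|F'\|\le L$ on this ball. Then, for each integer $k\ge1$, a deterministic algorithm computes $y$ and $v\in F(y)+T(y)$ with*
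$$\|y-x_0\|\le2R,\qquad\|v\|\le2^{-2^k}LR,$$
*at cost $(n+d)^{O(1)}k$ in the model of Section 2. The constant in the exponent is absolute.*

*Proof.* By rescaling, assume that $x_0=0$ and $R=L=1$. Put $\mu=2^{-2^{k'}}$, where $k'=k+O(\log(d+1))$ is chosen at the end.

Let $F_\mu=F+\mu I$, and let $x_\mu$ be the zero of $F_\mu+T$. If $\bar x$ is a solution of (1.1) in the closed unit ball, monotonicity gives $\langle x_\mu,x_\mu-\bar x\rangle\le0$. Hence $\|x_\mu\|\le1$ and $D_{F_\mu}(0,x_\mu)\le2$. By Chebyshev's inequality on lines through $0$, the map $F_\mu$ is $4^d$-Lipschitz on $\overline{\mathbf B(0,2)}$.

Run Algorithm 4.3 for $F_\mu+T$ from $x=0$, $r=2$, $j=k'$ and $\bar N=I$. Stop as soon as $r\le\mu^3$. By Lemma 2.5(ii), the inequality $D_{F_\mu}(x,x_\mu)\le r$ is maintained.

We first bound the cost of a pass. At the initial level $\kappa=1/\mu$, the identity frame is good. In each later pass, the preceding frame was good at a level at most $\kappa^2$ and at a scale between $r$ and $\kappa r$. The current point has coordinates $\mathcal O(1)$ in that frame. By Lemma 2.3(ii), Lemma 2.4 applies with $b={\rm poly}$. The quality of its output does not depend on $b$, so the exponents do not accumulate from pass to pass. Each pass therefore has cost poly.

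Next we count the passes. Put $s=\log_2(1/r)$. This number starts at $-1$ and never decreases, and the method stops once $s\ge3\cdot2^{k'}$. A success with index $j$ increases $s$ by $2^j$. Thus every pass has $j\le k'+2$.

No pass with $j=0$ fails. By Proposition 4.2, a failure with index $j\ge1$ requires
$$\operatorname{dist}(s,\Sigma)\le2B\,2^j .$$
Between two failures with index $j$ there is a success with index $j-1$, which increases $s$ by $2^{j-1}$. So there are at most $(8B+1)|\Sigma|$ failures with each index. The number of successes exceeds the number of failures by at most $3$. Since $B$ and $|\Sigma|$ are poly, the total cost is ${\rm poly}\cdot k'$.

At termination, $\mu\|x-x_\mu\|^2\le\mu^3$. Solve
$$0\in F_\mu(x)+(y-x)+T(y),$$
and put $v=F(y)-F_\mu(x)+x-y$. Then $v\in F(y)+T(y)$. The resolvent of $T$ is nonexpansive, so $\|y-x_\mu\|\le(1+4^d)\mu$. If this is at most $1$, then $\|y\|\le2$ and
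$$\|v\|\le2\mu+(1+4^d)\|x-y\|\le2^{O(d)}\mu .$$
A suitable $k'=k+O(\log(d+1))$ gives both required bounds. □

**Remark 4.5.** Linear growth in $k$ is necessary in our model. Take $F(x)=x^3-2$, $T=0$, $x_0=R=1$ and $L=12$. Every number computed at cost $c$ is rational, with at most $2^{O(c)}\log(k+12)$ bits. Since $|F(a/b)|\ge|b|^{-3}$ for integers $a$ and $b\ne0$, the accuracy in Theorem 4.4 forces $c=\Omega(k)$.

**Remark 4.6.** Case (II) contains the saddle point equations of convex–concave polynomials. It also covers a nongradient $F$ when $T$ is the normal cone of $\{x:Wx=b\}$, through the monotone map $(x,w)\mapsto(F(x)+W^Tw,\ b-Wx)$. The bounds $R$ and $L$ and the residual then refer to this enlarged map.

## 5. Applications

We apply Theorem 4.4 to regular solutions, to equations with integer coefficients, and to analytic maps.

### 5.1. The convergence ball

We use the following consequence of [22, Corollary 5.1]. Suppose that $\widehat{F'(x^*)}$ is positive definite and that $\|\widehat{F'(x^*)}^{-1}\|F'$ is $\ell$-Lipschitz on $\mathbf B(x^*,2/(3\ell))$. If $\|y_0-x^*\|\le1/(2\ell)$, then the iterates (1.2) from $y_0$ are well defined and satisfy
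$$\|y_j-x^*\|\le2^{1-2^j}\|y_0-x^*\|\qquad(j\ge0).\tag{5.1}$$
In Smale's terminology, $y_0$ is an approximate zero.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.4, let $x^*\in\overline{\mathbf B(x_0,R)}$ be a solution at which $\widehat{F'(x^*)}$ is invertible. Let $\beta\ge\|\widehat{F'(x^*)}^{-1}\|$ be given. Then a point $y_0$ satisfying (5.1) can be computed at cost $(n+d)^{O(1)}\log\log(4\beta L)$.*

*Proof.* Let $y,v$ be given by Theorem 4.4, and put $h=y-x^*$. Apply Markov's inequality to the nondecreasing polynomial $\langle F(x^*+th)-F(x^*),h\rangle$ on $[0,1]$. We obtain
$$\|h\|^2/\beta\le\langle F'(x^*)h,h\rangle\le d^2D(y,x^*)\le d^2\|v\|\,\|h\| .$$
By the inequalities of Chebyshev and Markov, $\|F''\|\le2^{O(d)}L/R$ on $\mathbf B(x_0,2R)$. Since $\beta L\ge1$, we may take $\ell=2^{O(d)}\beta L/R$. It is therefore enough that $2^{2^k}\ge2^{O(d)}(\beta L)^2$. Such a $k$ is found by repeated squaring. □

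### 5.2. Integer coefficients

PosSLP is the problem of deciding whether a division-free arithmetic circuit with constants $0,1$ and no variables computes a positive integer. By [2], a problem with binary inputs belongs to $\mathrm P^{\mathrm{PosSLP}}$ exactly when it is solvable with polynomially many real arithmetic operations and comparisons, using only these constants.

Meiburg's preprint [11] places general real feasibility in the counting hierarchy, and a particular convex family in $\mathrm P^{\mathrm{PosSLP}}$ [11, Section Q.11]. Theorem 4.4 gives the latter bound for all monotone polynomial equations whose degree is given in unary.

**Corollary 5.2.** *Let $F$ and a polynomial $q$ be given by a division-free circuit with constants $0,1$. Let $n$ and $d$ be given in unary. Under the promise that $F$ is monotone and that $F$ and $q$ have degree at most $d$, the following can be done in polynomial time with a PosSLP oracle: decide whether $F$ has a real zero and, if it does, find the sign of $q$ at the zero $x^\dagger$ of least norm.*

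*Proof.* Let $s$ be the input length. The coefficients of $F$ and $q$ have at most $2^{O(s)}$ bits.

Consider a first-order formula over $\mathbb R$ with one free variable and a bounded number of quantifier blocks. Suppose that it has $s^{O(1)}$ variables, degrees $s^{O(1)}$, and integer coefficients of $2^{s^{O(1)}}$ bits. By [3, Theorem 14.16], it is equivalent to a quantifier-free formula whose coefficients again have $2^{s^{O(1)}}$ bits. By Cauchy's bound, each nonzero boundary point of the set it defines has modulus between $1/\Gamma$ and $\Gamma$, where $\log\log\Gamma=s^{O(1)}$.

This first gives a number $\Gamma_1$ of that size, depending only on $s$, with the following property. If $x^\dagger$ exists, then $\|x^\dagger\|\le\Gamma_1$, and either $q(x^\dagger)=0$ or $|q(x^\dagger)|\ge3/\Gamma_1$.

Let $x(\mu)$ be the zero of $F+\mu I$. As $\mu\downarrow0$, it tends to $x^\dagger$ if $F$ has a zero, and its norm tends to infinity otherwise [4, Theorem 23.44]. Call $\varepsilon>0$ admissible if, whenever $0<\mu\le\varepsilon$ and $\|y-x(\mu)\|\le\varepsilon$, we have:

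- $\|y\|\le2\Gamma_1$ and $|q(y)-q(x^\dagger)|\le1/\Gamma_1$, if $F$ has a zero;
- $\|y\|>2\Gamma_1$, if it has none.

The admissible numbers form a nonempty interval with left endpoint $0$, defined by a formula of the above kind. So $\varepsilon=1/\Gamma_2$ is admissible for some $\Gamma_2$, depending only on $s$, with $\log\log\Gamma_2=s^{O(1)}$.

Apply Theorem 4.4 to $F+\varepsilon I$, with $x_0=0$ and $R=(1+\|F(0)\|_1)/\varepsilon$, to reach residual $\varepsilon^2$. The numbers $\Gamma_1,\Gamma_2$ and a valid $L$ are obtained by repeated squaring, and $k=s^{O(1)}$ suffices. The output satisfies $\|y-x(\varepsilon)\|\le\varepsilon$. The values $\|y\|^2$ and $q(y)$ answer both questions, and [2] applies. □

The example $F(x)=x-a$, $q(x)=x$ shows that this problem is also PosSLP-hard. A convex polynomial $f$ with integer coefficients that is bounded below attains its minimum [18, Theorem 1.1]. Taking $F=\nabla f$ and $q=f$ therefore places the unconstrained case of the exact decision problem of [18] in $\mathrm P^{\mathrm{PosSLP}}$, with the degree part of the input.

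### 5.3. Analytic cases

In this subsection $F$ need not be a polynomial. Let $x^*$ solve (1.1), and let $F$ be analytic and monotone on $\mathbf B(x^*,2)$. Suppose that an integer $m\ge1$ and a number $\Gamma\ge1$ are given such that, on this ball,
$$\|F^{(i)}(x)\|\le i!\,\Gamma\quad(1\le i\le2m+1),\qquad\|x-x^*\|^m\le\Gamma\operatorname{dist}(0,F(x)+T(x)).\tag{5.2}$$
By the Łojasiewicz inequality, such constants exist after rescaling if $F$ is strictly monotone near $x^*$, or if $T=0$ and $x^*$ is an isolated real zero.

We now count one evaluation of a Taylor polynomial of $F$ of degree $2m$ as one operation. It requires derivatives along a single line only. Put
$$\sigma=(2m+1)^2\Gamma,\qquad\bar r=\big(4\sigma\Gamma\,8^{2m+1}\big)^{-1}.$$

**Corollary 5.3.** *In this setting, suppose that $F$ is a gradient or that $T=0$. Let $x_0\in\mathbf B(x^*,\bar r)$. Then one can compute a sequence with*
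$$\|x_j-x^*\|\le\bar r^{\,2^j}\qquad(j\ge0),$$
*where the step from $x_j$ to $x_{j+1}$ has cost $(n+m)^{O(1)}\big(j+\log\log(4\Gamma)\big)$.*

*Proof.* Put $q=2m$, and suppose that $\|x_j-x^*\|\le\varepsilon:=\bar r^{\,2^j}$. Following Nesterov's regularization of Taylor models [12], define
$$P(h)=\sum_{i=0}^q\frac{F^{(i)}(x_j)h^i}{i!},\qquad\widetilde F(x_j+h)=P(h)+2\sigma\|h\|^qh .$$
For $\|h\|\le1$, Taylor's theorem gives
$$\|P'(h)-F'(x_j+h)\|\le\sigma\|h\|^q,\qquad\|(\widetilde F-F)(x_j+h)\|\le3\sigma\|h\|^{q+1}.\tag{5.3}$$
For $\|h\|\ge1$ we have $\|P'(h)\|\le\sigma\|h\|^q$. The derivative of $\|h\|^qh$ is at least $\|h\|^qI$. Hence $P(h)+\sigma\|h\|^qh$ is monotone on all of $\mathbb R^n$.

Thus $\widetilde F$ is a monotone polynomial map of degree $q+1$, and it is a gradient if $F$ is. The remaining term $\sigma\|h\|^qh$ gives
$$D_{\widetilde F}(x,y)\ge\sigma2^{-q}\|x-y\|^{q+2}.$$
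Consequently $\widetilde F+T$ has a zero $\tilde x$, and
$$\sigma2^{-q}\|\tilde x-x^*\|^{q+1}\le\|(\widetilde F-F)(x^*)\|\le3\sigma\varepsilon^{q+1}.$$
It follows that $\|\tilde x-x_j\|\le4\varepsilon$.

Apply Theorem 4.4 to $\widetilde F+T$ with centre $x_j$, $R=4\varepsilon$ and $L=(2q+3)\sigma$. At the stated cost it yields a point $x_{j+1}$ within $8\varepsilon$ of $x_j$ whose residual is at most $\varepsilon^{q+1}$. By (5.2) and (5.3),
$$\|x_{j+1}-x^*\|^m\le4\sigma\Gamma(8\varepsilon)^{q+1}\le\varepsilon^{2m}.$$
This completes the induction. □
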